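# Tensor PCA with Adaptive Queries: Lower Bounds in the Hard Phase and Optimal Hessian Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent, power iteration and their averaged variants access a spiked tensor $\lambda v^{\otimes k}+W$ only through adaptively chosen linear measurements. For $k=3$, the optimal number of contraction queries is known when $\lambda\gtrsim d^{3/4}$, the conjectured threshold for polynomial-time recovery. We study the hard phase $\sqrt d\lesssim\lambda\ll d^{3/4}$. There, every algorithm, even with unlimited computation and memory, needs $\tilde\Omega(d^5/\lambda^4)$ scalar measurements, and hence $\tilde\Omega(d^4/\lambda^4)$ gradients. Since $2d$ measurements suffice just above $d^{3/4}$, the measurement complexity jumps by a polynomial factor at the computational threshold. For every order $k$ and the same range of $\lambda$, the lower bound is $\tilde\Omega(d^{k+2}/\lambda^4)$. We also determine, up to logarithms, the optimal exponent of the success probability below this budget, and the Hessian query complexity for $k=3$, which is $\tilde\Theta(d^2/\lambda^2)$.

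## 1 Introduction

In tensor PCA [13], the task is to estimate a unit vector $v\in\mathbb R^d$ from

$$T=\lambda v^{\otimes k}+W,\tag{1}$$

where $W$ is Gaussian noise. Recovery is statistically possible once $\lambda\gtrsim\sqrt d$. Known polynomial-time methods need $\lambda\gtrsim d^{k/4}$ [9, 13], and the range in between is called the *hard phase*. The model is a standard test case for non-convex learning, with objective

$$H(x)=\langle T,x^{\otimes k}\rangle,\qquad\|x\|=1.\tag{2}$$

Every derivative of $H$ is linear in $T$. A lower bound on adaptive linear measurements of $T$ therefore applies to every method based on derivatives, however it perturbs or averages its iterates.

For $k=3$, Biroli, Cammarota and Ricci-Tersenghi [5] predicted that averaging gradients over $d^4/\lambda^4$ replicas suffices when $\lambda\gtrsim d^{3/4}$. Recent work [14, Corollary 7.2] proves that $d^4/\lambda^4$ is the optimal order for the number of contractions $T(x,y,\cdot)$ when $cd^{3/4}\le\lambda=o(d/\sqrt{\log d})$. Both statements are translated to the normalization (1). In the hard phase, the latter gives about $d$ queries by monotonicity, whereas reading the whole tensor takes about $d^2$. We ask: *how much of the tensor must an algorithm see when the signal is below the computational threshold?*

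**Table 1.** Query complexity for $k=3$. Our ranges omit logarithmic factors.

| Reference | Query | Range of $\lambda$ | Lower bound | Upper bound |
|---|---|---|---|---|
| [14] | contraction | $d^{3/4}\lesssim\lambda\ll d/\sqrt{\log d}$ | $\Omega(d^4/\lambda^4)$ | matching |
| **This paper** | scalar measurement | $\sqrt d\lesssim\lambda\ll d^{3/4}$ | $\tilde\Omega(d^5/\lambda^4)$ | $O(d^{9/2}/\lambda^3)$ |
| **This paper** | gradient or contraction | $\sqrt d\lesssim\lambda\ll d^{3/4}$ | $\tilde\Omega(d^4/\lambda^4)$ | $O(d^3/\lambda^2)$ |
| **This paper** | Hessian | $\sqrt d\lesssim\lambda\le d$ | $\tilde\Omega(d^2/\lambda^2)$ | $O(d^2/\lambda^2)$ |

Our contributions are as follows.

- For every $k\ge3$ and $\sqrt d\le\lambda\le d^{3/4}/\mathrm{polylog}\,d$, recovery needs $\tilde\Omega(d^{k+2}/\lambda^4)$ **arbitrary adaptive linear measurements**. For $k=3$, this covers the whole hard phase up to logarithms. To our knowledge, it is the first gradient lower bound for $k=3$ that exceeds $d$ by a polynomial factor and holds for all algorithms.
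- For every budget between $d^{k-1}$ and this bound, the **optimal success probability** is $\exp(-\tilde\Theta(d^2/\lambda^2))$.
- We determine the number of **order-$(k-1)$ derivative queries** needed for recovery, up to a factor $\log^3d$.

We do not determine the exact exponent for scalar measurements or gradients. Those bounds match, up to logarithms, only at $\lambda\asymp\sqrt d$. For $k=3$, the scalar bounds differ by at most $\tilde O(d^{1/4})$.

## 2 Other Related Work

**Specific dynamics.** Langevin dynamics and gradient flow are analyzed in [4], and power iteration in [19]. Homotopy initialization [2] and averaging along a Markov chain [7, 18] improve on their thresholds. These works concern particular algorithms.

**Evidence for hardness.** Sum-of-squares and low-degree lower bounds [9, 10] restrict computation but allow access to the entire tensor. Dudeja and Hsu [8] prove unconditional bounds on the product of samples, passes and memory in a multi-sample model. For $k=3$ and linear memory, their bound does not force additional passes when $\lambda^2\ge d$. We restrict only access to the tensor.

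**Adaptive measurements.** Information bounds for adaptive sensing of sparse vectors appear in [3]. Simchowitz, El Alaoui and Recht [16] prove matrix-vector lower bounds for spiked matrices using truncated likelihood ratios. Our Lemma 2 uses a related truncation.

## 3 Tensor PCA with Adaptive Queries

Fix $k\ge3$. Tensors carry the Frobenius inner product and norm. Constants depend only on $k$, and $d$ is sufficiently large.

**Protocol.** For $t=1,\dots,N$, the algorithm chooses a tensor $b_t$ using its earlier answers and private randomness, and receives $y_t=\langle b_t,T\rangle$. It then outputs a unit vector $\hat x$. It *recovers* $v$ if $|\langle\hat x,v\rangle|\ge0.9$. A gradient or a contraction with one free slot costs $d$ measurements.

**Assumption 1 (Model).** The spike $v$ is uniform on the unit sphere. The noise $W$ is an independent standard Gaussian vector in the space of symmetric tensors. The algorithm knows $\lambda$, and $d\le\lambda^2\le d^2$.

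**Remark 1.** The results also hold when $W$ has i.i.d. $N(0,1)$ entries. The component of $T$ orthogonal to the symmetric tensors is then independent noise, which the algorithm can simulate.

## 4 Query Complexity Analysis

Our main result bounds the entire upper tail of the overlap over a range of scales. Proofs are in the appendix.

**Theorem 1.** *There is a constant $C_*$ with the following property. Under Assumption 1, suppose that*

$$C_*\log^{k+2}d\cdot\frac{\lambda^2(N+d^{k-1})}{d^k}\ \le\ M\ \le\ \frac{d^2}{C_*\lambda^2\log^2d}.\tag{3}$$

*Then every algorithm making $N$ measurements satisfies*

$$\Pr\big[\langle\hat x,v\rangle^2\ge250M/d\big]\le e^{-M}.$$

Taking the largest admissible $M$ gives the query lower bound.

**Corollary 1.** *Let*

$$N_*=\frac{d^{k+2}}{2C_*^2\lambda^4\log^{k+4}d},$$

*and suppose that $N_*\ge d^{k-1}$, that is, $\lambda^4\le d^3/(2C_*^2\log^{k+4}d)$. An algorithm using at most $N_*$ measurements, or at most $N_*/d$ gradients, recovers $v$ with probability at most $\exp(-d^2/(C_*\lambda^2\log^2d))$.*

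The following upper bounds use standard ingredients: maximum likelihood and power steps [13], and partial-trace initialization [2].

**Proposition 1.** *There are constants $C,C'$ such that the following hold under Assumption 1 when $\lambda^2\ge Cd$.*

1. *$O((d^k/\lambda^2)^{k/(k-1)})$ measurements, or $O(d^k/\lambda^2)$ gradients, recover $v$ with probability at least $0.9$.*
2. *$d^{k-1}$ measurements recover $v$ with probability at least $\exp(-C'd^2/\lambda^2)$.*
3. *If $k=3$ and $\lambda\ge Cd^{3/4}\log d$, then $2d$ measurements recover $v$ with probability at least $0.9$.*

**Corollary 2.** *Let $\lambda^2\ge Cd$. For every budget $d^{k-1}\le N\le N_*$, the optimal probability of recovery is $\exp(-\tilde\Theta(d^2/\lambda^2))$. For $k=3$, recovery with probability $0.9$ takes at most $2d$ measurements at $\lambda=Cd^{3/4}\log d$, and more than $d^2$ at $\lambda=d^{3/4}/\log^2d$.*

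**Remark 2.** Theorem 1 tolerates $M/2$ bits of arbitrary advice about $(v,W)$. A union bound over advice strings replaces $e^{-M}$ by $e^{-M/2}$.

### 4.1 Comparison with existing bounds

In the range of [14], there are $O(d)$ contraction queries. In the hard phase, there are enough query vectors to span $\mathbb R^d$ many times over, and general measurements have no query vectors at all. Some upper restriction on $\lambda$ is necessary in our model, since Proposition 1(3) shows that the bound $d^5/\lambda^4$ fails just above the threshold.

A direct comparison with pure noise stops when the observed signal energy, roughly $\lambda^2N/d^k$, reaches one. Going further is difficult because an algorithm can concentrate many measurements on a direction that is slightly correlated with $v$. This multiplies the energy it observes.

We identify such *heavy* directions as they arise. There are few of them, so we can enumerate the coordinates of the spike along them. Once these coordinates are fixed, the part of the signal involving heavy directions has degree at most $k-1$. We show that this part leaves the posterior strongly log-concave, with a small mean. The remaining signal has no heavy direction, so concentration controls its energy. This allows the energy to grow to nearly $d^2/\lambda^2$. Fixing a few coordinates to simplify a posterior is in the spirit of pinning [12].

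## 5 Hessian Queries

A *slice query* at $x$ returns the order-$(k-1)$ tensor $T(x,\cdot,\dots,\cdot)$, which is proportional to $\nabla^{k-1}H(x)$. For $k=3$, this is the Hessian. Counting each slice as $d^{k-1}$ measurements is wasteful, but the same proof gives a nearly tight answer.

**Theorem 2.** *Under Assumption 1, let $\lambda^2\ge Cd$ for a sufficiently large $C$. The least number $Q$ of adaptive slice queries that recovers $v$ with probability $0.9$ satisfies*

$$\frac{c\,d^2}{\lambda^2\log^3d}\le Q\le\frac{C'd^2}{\lambda^2}.$$

Thus the Hessian complexity for $k=3$ has no polynomial jump at $d^{3/4}$. The upper bound uses exhaustive search.

## 6 Conclusion and Future Work

We proved unconditional query lower bounds throughout the hard phase of order-three tensor PCA. The success exponent and the Hessian complexity are tight up to logarithms. It remains open to close the gap between $d^{k+2}/\lambda^4$ and $(d^k/\lambda^2)^{k/(k-1)}$. For $k\ge4$, the range $d^{3/4}\lesssim\lambda\ll d^{k/4}$ is also outside Theorem 1.

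---

# Appendix

**Notation.** Put

$$\Lambda=\log d,\qquad\theta=\lambda d^{-k/2},\qquad K=121M,\qquad\mathbb B=\{x:\|x\|\le2\sqrt d\}.$$

Constants $c,C,C_0,C_1,C_2$ do not depend on $C_*$, which is chosen last. Condition (3) implies $M\ge C_*\Lambda^{k+2}$ and $K\le d$. A dot denotes all remaining slots of a tensor, and $P_U$ is the orthogonal projection onto $U$.

We use the following standard facts, with $w,w'$ independent standard Gaussian vectors.

- **F1** [6]. A probability measure with density proportional to $e^{-V}$ on a convex set, where $\nabla^2V\succeq\alpha I$, is the image of $w$ under an $\alpha^{-1/2}$-Lipschitz map.
- **F2** [11]. A vector-valued $F$ satisfies $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|DF\|_{\rm HS}^2$. A real $1$-Lipschitz $F$ satisfies $\Pr[F>\mathbb EF+r]\le e^{-r^2/2}$. If $\Pr[w\in G]\ge1/2$, then $\Pr[\mathrm{dist}(w,G)>r]\le e^{-r^2/2}$.
- **F3** [15]. A Lipschitz map $F$ into a finite-dimensional normed space satisfies $\mathbb E\|F-\mathbb EF\|^2\le(\pi/2)^2\,\mathbb E\|DF(w)w'\|^2$.
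- **F4** [17]. For fixed $p\times q$ matrices $G_j$,
$$\mathbb E\Big\|\sum_jw_jG_j\Big\|_{\rm op}^2\le C\log(p+q)\max\Big\{\Big\|\sum_jG_j^\top G_j\Big\|_{\rm op},\ \Big\|\sum_jG_jG_j^\top\Big\|_{\rm op}\Big\}.$$
- **F5** (a net argument; see [13]). A standard Gaussian tensor of order at most $k$ in dimension $p$, symmetric or not, has injective norm at most $C_0\sqrt p$ with probability at least $1-e^{-p}$. The injective norm $\|\cdot\|_{\rm inj}$ is the maximum over products of unit vectors.

## A Proof of Theorem 1

Fix the algorithm's randomness. After symmetrization and Gram–Schmidt, we may assume that $b_1,\dots,b_N$ are orthonormal symmetric tensors. In particular, $N\le d^k$.

We first use a different prior. Let $g$ be standard Gaussian conditioned on $\mathbb B$, and let $T=\theta g^{\otimes k}+W$. Write $\mathbb P$ for this law. Since $b_t$ is determined by $y_{<t}$ and is orthogonal to earlier queries,

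$$y_t=\theta\langle b_t,g^{\otimes k}\rangle+\xi_t,$$

where $\xi_t$ is standard normal and independent of $(g,y_{<t})$.

**Heavy directions.** Define the positive semidefinite matrix $\rho_t$ by

$$u^\top\rho_tu=\sum_{i\le t}\|b_i(u,\cdot)\|^2.$$

Set $\tau=1/(8C_2\Lambda^{k+1}\theta^2)$, where $C_2$ is the constant in Lemma 5. Start from $U=\{0\}$. After $b_t$ is chosen, and while some unit $u\perp U$ has $u^\top\rho_tu>\tau$, add such a $u$ to $U$.

Call the added vectors $u_1,u_2,\dots$, the resulting space $U_t$, and put $\Pi_t=I-P_{U_t}$. These objects are determined by $y_{<t}$. Define

$$\mathcal LX=\big(\langle b_t,\Pi_t^{\otimes k}X\rangle\big)_{t\le N}\in\mathbb R^N.$$

The map $\mathcal L$ is invariant under permutations of the slots of $X$.

**Lemma 1.** *For every transcript and every monotone sequence of orthogonal projections $Q_t$ on the tensor space,*

$$\sum_t\langle b_t,Q_tX\rangle^2\le C\Lambda^2\|X\|^2.\tag{4}$$

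*Moreover, $\dim U_N\le N/\tau$, and*

$$\|\mathcal L\|_{\rm HS}^2\le N,\qquad\|\mathcal L\|_{\rm op}^2\le C\Lambda^2,\qquad\sup_{\|u\|=1}\|\mathcal L(u\otimes\cdot)\|_{\rm HS}^2\le C\Lambda^2\tau.\tag{5}$$

Let $n=\lfloor M/((2k+1)\Lambda)\rfloor$. Lemma 1 and (3) give $\dim U_N\le n$. With $U_*=U_N+\mathrm{span}(\hat x)$, the event to be bounded is

$$\mathcal E=\{\|P_{U_*}g\|^2>K\}\ \cup\ \{\theta^2\|\mathcal Lg^{\otimes k}\|^2>M\}.$$

**Reference experiments.** Consider all $\sigma\in(d^{-2k}\mathbb Z)^n$ with $\|\sigma\|^2\le K$. There are at most $d^{(2k+1)n}\le e^M$ of them. For each, put

$$a_t=\sum_{j\le\dim U_t}\sigma_ju_j.$$

Let $\mathbb P_\sigma$ be the law in which $g$ has the same prior, but the algorithm receives

$$y_t=\theta\big\langle b_t,\ g^{\otimes k}-(g-a_t)^{\otimes k}\big\rangle+\xi_t.\tag{6}$$

The signal in (6) has degree at most $k-1$ in $g$. The next lemma transfers bounds from these experiments to the real one.

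**Lemma 2.** $\mathbb P(\mathcal E)\le e^{2M}\max_\sigma\mathbb P_\sigma(\mathcal E)^{1/2}$.

To describe the posterior under $\mathbb P_\sigma$, define

$$\beta_j=C_1\Lambda^2\theta^2K^{k-j},\qquad\psi(x)=\big(\sqrt{\beta_j}\,x^{\otimes j}\big)_{j=1}^{k-1},\qquad\eta=C_1\Lambda^2K\lambda^2/d^2.$$

By (3), increasing $C_*$ makes $\eta$ as small as needed. Since $K\le d$ and $k\ge3$,

$$\beta_jd^{j-1}\le\eta,\qquad\beta_1d\le\eta K.\tag{7}$$

**Lemma 3.** *For sufficiently large $C_1$, the observations under $\mathbb P_\sigma$ can be enlarged so that the posterior of $g$, given all of them, is*

$$\nu_S(dx)\propto\mathbf 1_{\mathbb B}(x)\exp\Big(-\tfrac12\|x\|^2+\langle S,\psi(x)\rangle-\tfrac12\|\psi(x)\|^2\Big)dx.$$

*Here $S=\psi(g)+\zeta$ is a function of the observations, and $\zeta$ is standard Gaussian and independent of $g$.*

Call a probability measure *regular* if it is supported on $\mathbb B$ and is a $\sqrt2$-Lipschitz image of a standard Gaussian.

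**Lemma 4.** *With probability at least $1-2e^{-15M}$, the measure $\nu_S$ is regular and its mean has norm at most $\sqrt M$.*

**Lemma 5.** *Let $x$ have a regular law with $\|\mathbb Ex\|\le\sqrt M$. Fix a subspace $U$ of dimension at most $M$ and a slot-symmetric map $\mathcal L$ satisfying (5). Each of the following holds with probability at least $1-e^{-15M}$:*

$$\|P_Ux\|^2\le K,\tag{8}$$

$$\|\mathcal Lx^{\otimes k}\|^2\le C_2\Big[N+\Lambda^2d^{k-1}+\Lambda^{k+1}(\tau+d^{k-2})M+\Lambda^2d^{k-2}M^2\Big].\tag{9}$$

*The constant $C_2$ does not depend on $\tau$.*

**Combining the lemmas.** Multiply (9) by $\theta^2$. The term containing $\tau$ becomes $M/8$. By (3) and $M\ge C_*\Lambda^{k+2}$, each other term is at most $C_2M/C_*$. The total is therefore at most $M$.

Given the enlarged observations, $U_*$ and $\mathcal L$ are fixed, and $\dim U_*\le n+1\le M$. Lemmas 3–5 give

$$\mathbb P_\sigma(\mathcal E)\le4e^{-15M}\le e^{-10M}.$$

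Lemma 2 then gives $\mathbb P(\mathcal E)\le e^{-3M}$.

**Returning to the spherical prior.** Let $p$ be the probability in Theorem 1. Conditional on $\|g\|$, the law $\mathbb P$ is model (1) with $v=g/\|g\|$ and strength $\lambda'=\theta\|g\|^k$.

The likelihood ratio between strengths $\lambda$ and $\lambda'$ has second moment $e^{(\lambda-\lambda')^2}$. By Cauchy–Schwarz, whenever $|\lambda-\lambda'|\le1$, the event in Theorem 1 has conditional probability at least $p^2/e$. For these radii, $\|g\|^2\ge d/2$, so that event implies $\langle\hat x,g\rangle^2\ge125M>K$, and hence $\mathcal E$.

Since $\lambda\le d$, the condition $|\lambda-\lambda'|\le1$ holds whenever $\big|\|g\|-\sqrt d\big|\le1/(2k\sqrt d)$. This has probability at least $c/\sqrt d\ge1/d$. Thus $p^2/(ed)\le e^{-3M}$, which gives $p\le e^{-M}$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

We use the Rademacher–Menshov dyadic argument. Let $X_1,\dots,X_N$ be orthogonal vectors, and write $X_J=\sum_{j\in J}X_j$. Suppose that intervals $J_t$ and seminorms $p_t$ satisfy

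$$\sum_{t:\,J\subseteq J_t}p_t(X_J)^2\le\gamma\|X_J\|^2\quad\text{for every interval }J.$$

Each $J_t$ is a disjoint union of $O(\Lambda)$ dyadic intervals. Cauchy–Schwarz, followed by summation over the $O(\Lambda)$ dyadic levels, gives

$$\sum_tp_t(X_{J_t})^2\le C\Lambda\gamma\sum_{J\text{ dyadic}}\|X_J\|^2\le C\Lambda^2\gamma\sum_j\|X_j\|^2.\tag{10}$$

For monotone projections, $Q_tX$ is a prefix or suffix sum of orthogonal components of $X$. Take $p_t=|\langle b_t,\cdot\rangle|$. Bessel's inequality allows $\gamma=1$, which proves (4) and the operator norm bound in (5). The Hilbert–Schmidt bound follows from $\|\Pi_t^{\otimes k}b_t\|\le1$.

For the last bound in (5), take $X_j=(\Pi_j-\Pi_{j+1})u$ with $\Pi_{N+1}=0$, together with $J_t=[t,N]$ and $p_t(x)=\|b_t(x,\cdot)\|$. If $t_0=\min J$, then $X_J\perp U_{t_0}$, so

$$\sum_{t\le t_0}p_t(X_J)^2=X_J^\top\rho_{t_0}X_J\le\tau\|X_J\|^2.$$

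Now apply (10) and $\|\mathcal L(u\otimes\cdot)\|_{\rm HS}^2\le\sum_tp_t(\Pi_tu)^2$.

Finally, the $u_j$ are orthonormal, each has $u_j^\top\rho_Nu_j>\tau$, and $\operatorname{tr}\rho_N=N$. Hence $\dim U_N\le N/\tau$. ∎

### B.2 Proof of Lemma 2

Put

$$\bar e_t=\theta\langle b_t,(\Pi_tg)^{\otimes k}\rangle,\qquad e_t=\theta\langle b_t,(g-a_t)^{\otimes k}\rangle.$$

Both are predictable for the filtration $\mathcal F_t$ generated by $(g,y_1,\dots,y_t)$. Let $\kappa+1$ be the first $t\le N$ at which

$$\|P_{U_t}g\|^2>K\qquad\text{or}\qquad\sum_{i\le t}\bar e_i^2>M.$$

Set $\kappa=N$ if there is no such $t$. By predictability, $\kappa$ is a stopping time. Also $\mathcal E\in\mathcal F_\kappa$, because $\kappa<N$ implies $\mathcal E$. Define

$$\mathcal E_\sigma=\mathcal E\cap\Big\{\sum_{t\le\kappa}e_t^2\le2M\Big\}.$$

These events cover $\mathcal E$. Given an outcome, round $\langle u_j,g\rangle$ toward zero on the grid for $j\le\dim U_\kappa$, and set the other coordinates of $\sigma$ to zero. Then $\|\sigma\|^2\le K$, and for $t\le\kappa$,

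$$\|g-a_t-\Pi_tg\|\le d^{1/2-2k}.$$

Since $\theta\le1$ and $g\in\mathbb B$, it follows that $|e_t-\bar e_t|\le Cd^{-3k/2}$. Using $N\le d^k$, we obtain $\sum_{t\le\kappa}e_t^2\le(\sqrt M+1)^2\le2M$.

On $\mathcal F_\kappa$, the likelihood ratio $d\mathbb P/d\mathbb P_\sigma$ is

$$Z=\exp\sum_{t\le\kappa}\big(e_t\xi_t-e_t^2/2\big),$$

with $\xi_t$ as in (6). Optional stopping gives

$$\mathbb E_\sigma[Z^2\mathbf 1_{\mathcal E_\sigma}]\le e^{2M}\,\mathbb E_\sigma\exp\sum_{t\le\kappa}(2e_t\xi_t-2e_t^2)=e^{2M}.$$

By Cauchy–Schwarz, $\mathbb P(\mathcal E_\sigma)\le e^M\mathbb P_\sigma(\mathcal E)^{1/2}$. Summing over at most $e^M$ values of $\sigma$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Expand (6) and subtract its constant term, which is known from $y_{<t}$ and $\sigma$. This gives

$$\tilde y_t=\langle B_t,\psi(g)\rangle+\xi_t,$$

where the $j$th component of $B_t$ is

$$(-1)^{k-j+1}\binom kj\theta\beta_j^{-1/2}\,b_t(a_t^{\otimes(k-j)},\cdot).$$

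We have $a_t=P_{U_t}a_N$ and $\|a_N\|^2\le K$. Apply (4) to the projections $P_{U_t}^{\otimes(k-j)}\otimes I$. For every order-$j$ tensor $X$,

$$\sum_t\langle b_t,a_t^{\otimes(k-j)}\otimes X\rangle^2\le C\Lambda^2K^{k-j}\|X\|^2.$$

Consequently $\sum_tB_tB_t^\top\preceq I$ on every transcript, once $C_1$ is large.

Set $R=(I-\sum_tB_tB_t^\top)^{1/2}$. After the last query, reveal also $y'=R\psi(g)+\xi'$, with fresh standard Gaussian noise $\xi'$. Define

$$S=\sum_tB_t\tilde y_t+Ry'=\psi(g)+\zeta,\qquad\zeta=\sum_tB_t\xi_t+R\xi'.$$

Fix a vector $h$ and condition on $g$. Then $\langle h,\zeta\rangle$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to exactly $\|h\|^2$. The exponential martingale gives $\mathbb E[e^{\langle h,\zeta\rangle}\mid g]=e^{\|h\|^2/2}$. Thus $\zeta$ is standard Gaussian and independent of $g$.

Multiplying the conditional densities of $\tilde y_1,\dots,\tilde y_N,y'$ shows that their likelihood at $g=x$ is proportional to $\exp(\langle S,\psi(x)\rangle-\|\psi(x)\|^2/2)$. ∎

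### B.4 Proof of Lemma 4

**Step 1: Moments of regular measures.** Let $x$ have a regular law with mean $m$, and put $z=x-m$. By F2, every vector-valued polynomial $F$ satisfies

$$\operatorname{Var}F\le2\|\mathbb E\nabla F\|^2+2\operatorname{Var}(\nabla F),$$

where $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Iterating, as in [1], gives for $\deg F\le k$

$$\operatorname{Var}F\le C\sum_{i=1}^k\|\mathbb E\nabla^iF\|^2.\tag{11}$$

The vector $z$ is sub-Gaussian with a constant parameter, and $\|z\|\le4\sqrt d$. For an independent copy $z'$ and $i\le k$,

$$\|\mathbb Ez^{\otimes i}\|^2=\mathbb E\langle z,z'\rangle^i\le Cd^{i/2}.\tag{12}$$

Expand $(m+z)^{\otimes i}$ and use $\mathbb Ez=0$ and $\|m\|^2\le4d$. This yields $\|\mathbb Ex^{\otimes i}\|^2\le C(1+\|m\|^2)d^{i-1}$ for $i\ge1$. By (11), for $j\ge2$,

$$\operatorname{Var}\langle X,x^{\otimes j}\rangle\le C(1+\|m\|^2)d^{j-2}\|X\|^2.$$

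For $j=1$, the variance is at most $2\|X\|^2$. Together with (7), these bounds give

$$\|\operatorname{Cov}\psi(x)\|_{\rm op}\le C\eta(K+\|m\|^2)/d.\tag{13}$$

**Step 2: Regularity.** Consider the closed convex set

$$\mathcal K=\{S:\|S_j\|_{\rm inj}\le(C_0+1)\sqrt d\ \text{ for }2\le j\le k-1\}.$$

By (7), $\|\sqrt{\beta_j}g^{\otimes j}\|\le2^j\sqrt{\eta d}\le\sqrt d$. Hence F5 gives $\Pr[S\notin\mathcal K]\le ke^{-d}\le e^{-15M}$.

For $S\in\mathcal K$, the Hessian of $\langle S,\psi(x)\rangle$ on $\mathbb B$ has operator norm at most

$$C\sum_{j\ge2}\sqrt{\beta_j}\,d^{(j-1)/2}\le C\sqrt\eta\le\tfrac12.$$

The function $\|\psi(x)\|^2=\sum_j\beta_j\|x\|^{2j}$ is convex. Therefore $\nu_S$ is regular by F1.

**Step 3: The mean.** Let $m(S)$ be the mean of $\nu_S$. Its derivative is $Dm(S)=\operatorname{Cov}_{\nu_S}(x,\psi(x))$. By Cauchy–Schwarz and (13), for $S\in\mathcal K$,

$$\|Dm(S)\|_{\rm op}^2\le C\eta\,\frac{K+\|m(S)\|^2}{d}\le C\eta.\tag{14}$$

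Let $\tilde m$ be $m$ evaluated at the Euclidean projection of $S$ onto $\mathcal K$. The law of $S$ and the set $\mathcal K$ are invariant under orthogonal transformations of $\mathbb R^d$, and $m$ is equivariant. Hence $\mathbb E\tilde m=0$.

By (7), $\psi$ is $C\sqrt\eta$-Lipschitz on $\mathbb B$. Applying F1 to $g$ shows that $S=\psi(g)+\zeta$ is a $2$-Lipschitz image of a standard Gaussian. The derivative of $\tilde m$ has rank at most $d$, so F2 and (14) give

$$\mathbb E\|\tilde m\|^2\le C\eta\big(K+\mathbb E\|\tilde m\|^2\big).$$

For small $\eta$, this implies $\mathbb E\|\tilde m\|^2\le C\eta K$.

Moreover, $\|\tilde m\|$ is a $C\sqrt\eta$-Lipschitz function of that Gaussian. With probability at least $1-e^{-15M}$,

$$\|\tilde m\|\le C\sqrt{\eta K}+C\sqrt{30\eta M}\le\sqrt M.$$

Since $\tilde m=m(S)$ on $\mathcal K$, the lemma follows. ∎

### B.5 Proof of Lemma 5

Write $x=m+z$ with $m=\mathbb Ex$. We have $\operatorname{Cov}z\preceq2I$. By F2, with probability at least $1-e^{-15M}$,

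$$\|P_Ux\|\le\sqrt M+\sqrt{2M}+\sqrt{60M}<11\sqrt M.$$

This proves (8). For (9), we use the following consequence of (5), valid for every order-$i$ tensor $X$:

$$\|\mathcal L(X\otimes\cdot)\|_{\rm HS}^2\le C\Lambda^2d^{k-i}\|X\|^2.\tag{15}$$

**Step 1: Typical size.** By (11),

$$\mathbb E\|\mathcal Lz^{\otimes k}\|^2\le C\sum_{i=0}^k\|\mathcal L(\mathbb Ez^{\otimes i}\otimes\cdot)\|_{\rm HS}^2\le C(N+\Lambda^2d^{k-1}).\tag{16}$$

Indeed, the term $i=0$ is at most $N$, and the term $i=1$ vanishes. For $i\ge2$, equations (12) and (15) give $C\Lambda^2d^{k-i/2}\le C\Lambda^2d^{k-1}$.

**Step 2: Typical derivative.** For $0\le i\le k-1$, let $F_i(z)$ be the matrix of the linear map

$$u\mapsto\mathcal L(u\otimes z^{\otimes i}\otimes\cdot),$$

whose output is viewed as a vector of length $Nd^{k-1-i}$. Put $\phi_i=\mathbb E\|F_i(z)\|_{\rm op}^2$. By (5), $\phi_0\le C\Lambda^2\tau$. We have $\mathbb EF_1=0$, and (12) and (15) give $\|\mathbb EF_i\|_{\rm op}^2\le C\Lambda^2d^{k-2}$ for $i\ge2$.

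For $i\ge1$, the derivative of $F_i$ in direction $h$ is $i\sum_jh_jG_j$, where

$$G_ju=\mathcal L(u\otimes z^{\otimes(i-1)}\otimes\mathbf e_j\otimes\cdot)$$

and $\mathbf e_j$ is the $j$th coordinate vector. These matrices satisfy

$$\Big\|\sum_jG_j^\top G_j\Big\|_{\rm op}=\|F_{i-1}(z)\|_{\rm op}^2.$$

By (15) and $\|z\|\le4\sqrt d$, they also satisfy

$$\Big\|\sum_jG_jG_j^\top\Big\|_{\rm op}=\sup_{X\in\mathbb R^{d\times d},\ \|X\|=1}\|\mathcal L(X\otimes z^{\otimes(i-1)}\otimes\cdot)\|_{\rm HS}^2\le C\Lambda^2d^{k-2}.$$

Write $z$ as a $\sqrt2$-Lipschitz function of $w$. Apply F3, and then F4 conditionally on $w$. The Jacobian of $w\mapsto z$ increases either variance parameter in F4 by a factor of at most two. We obtain $\phi_i\le C\Lambda(\phi_{i-1}+\Lambda^2d^{k-2})$, and therefore

$$\phi_{k-1}\le C\Lambda^{k+1}(\tau+d^{k-2}).\tag{17}$$

**Step 3: Isoperimetry.** Call $z_0$ *good* if $\|z_0\|\le4\sqrt d$ and the quantities $\|\mathcal Lz_0^{\otimes k}\|^2$ and $\|F_{k-1}(z_0)\|_{\rm op}^2$ are at most four times the bounds in (16) and (17). By Markov's inequality, $z$ is good with probability at least $1/2$.

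By F2, with probability at least $1-e^{-15M}$ we can write $x=z_0+f$, where $z_0$ is good and

$$\|f\|\le\sqrt M+\sqrt{60M}\le9\sqrt M\le\sqrt d.$$

Expanding the tensor power gives

$$\|\mathcal Lx^{\otimes k}\|\le\|\mathcal Lz_0^{\otimes k}\|+k\|F_{k-1}(z_0)\|_{\rm op}\|f\|+C\Lambda\|f\|^2d^{(k-2)/2}.$$

Squaring proves (9). ∎

## C Proof of Theorem 2

**Lower bound.** Take $M=d^2/(C_*\lambda^2\Lambda^2)$, define $n$ as in Appendix A, and suppose that $1\le Q\le n$. Then $M\ge7\Lambda$. Expand the slice queries into orthonormal scalar measurements. This time, let $U_t$ be the span of the query points chosen up to and including measurement $t$.

Every $b_t$ is a sum of symmetrized tensors with one factor in $U_t$. Hence $\Pi_t^{\otimes k}b_t=0$, and $\mathcal L=0$.

The spaces $U_t$ are nested, predictable and of dimension at most $n$. Lemmas 2–4 and (8) use only these properties, inequality (4), the upper bound in (3), and $M\ge7\Lambda$. Inequality (9) is not needed. Appendix A therefore gives

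$$\Pr[\langle\hat x,v\rangle^2\ge250M/d]\le e^{-M}.$$

Since $M=o(d)$, recovery fails. It also fails with no queries. Thus $Q\ge n+1\ge cd^2/(\lambda^2\Lambda^3)$.

**Upper bound.** Let $A$ be the span of the first $a=\lceil C'd^2/\lambda^2\rceil$ coordinate vectors, and query their slices. Here $C'$ is large, and $a\le d$ when $C$ is large relative to $C'$. With probability at least $0.9$, both $\|P_Av\|^2\ge a/(2d)$ and $\|W\|_{\rm inj}\le C_0\sqrt d$ hold.

Maximize $T(u,x,\dots,x)$ over unit vectors $u\in A$ and $x\in\mathbb R^d$. Comparing the maximizer with $(P_Av/\|P_Av\|,\,v)$ gives

$$|\langle x,v\rangle|^{k-1}\ge1-\frac{2C_0\sqrt d}{\lambda\|P_Av\|}.\tag{18}$$

The right side exceeds $0.9$ for large $C'$. ∎

## D Proof of Proposition 1

**Part 1.** Let $A$ be a coordinate subspace of dimension $a=\lceil C''(d^k/\lambda^2)^{1/(k-1)}\rceil$, with $C''$ large. We have $a\le d$ when $C$ is large. Read the restriction of $T$ to $A$. This takes at most $a^k$ measurements. It also takes at most $a^{k-1}$ gradients, since the tensors $x^{\otimes(k-1)}$ with $x\in A$ span a space of at most that dimension.

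With probability $1-o(1)$, we have $\|P_Av\|^2\ge a/(2d)$, and F5 holds both on $A$ and on $\mathbb R^d$. The restricted spike has strength $\lambda\|P_Av\|^k$, which is a large multiple of $\sqrt a$. As in (18), the maximizer $x$ of $H$ on the unit sphere of $A$ satisfies $|\langle x,v\rangle|\ge\|P_Av\|/2$. Hence

$$\lambda^2\langle x,v\rangle^{2(k-1)}\ge(C''/8)^{k-1}d.$$

One more gradient gives $\lambda\langle x,v\rangle^{k-1}v$ plus a vector of norm at most $C_0\sqrt d$. Normalizing it recovers $v$.

**Part 2.** Read the single slice at $\mathbf e_1$, and use (18) with $A=\mathrm{span}(\mathbf e_1)$. Recovery occurs if $v_1^2\ge400C_0^2d/\lambda^2$ and F5 holds. The density of $v_1$ is proportional to $(1-t^2)^{(d-3)/2}$. Since $Cd\le\lambda^2\le d^2$, the first event has probability at least $\exp(-O(d^2/\lambda^2))$. The two events are independent.

**Part 3.** Put $R=\lceil\log_2d\rceil+1$, and split the coordinates into nearly equal blocks $D_0,\dots,D_R$. With probability $1-o(1)$, every block has $\|v_{D_i}\|^2\ge1/(4R)$. Condition on such a $v$.

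Suppose that we observe $r=hv_D+N(0,I_D)$ on a block $D$, with $h\ge R$. With probability $1-o(1/R)$, the noise has norm at most $2\sqrt{d/R}$, and its component along $v_D$ has magnitude at most $h\|v_D\|/2$. In that case,

$$\langle r/\|r\|,v\rangle^2\ge(c/R)\min\{1,h^2/d\}.\tag{19}$$

First measure $\sum_{i\in D_0}T(\mathbf e_i,\mathbf e_i,\mathbf e_j)$ for each $j\in D_1$. After rescaling, this is an observation of the above form with $h=\Omega(\lambda/\sqrt{Rd})$. Let $x_1$ be its normalization, and write $\alpha_i=\langle x_i,v\rangle$. The assumption on $\lambda$ and (19) give

$$\alpha_1^2\ge\frac{2Rd}{c\lambda^2}\ge\frac1d.\tag{20}$$

For $i=1,\dots,R-1$, measure $T(x_i,x_i,\mathbf e_j)$ for $j\in D_{i+1}$, and let $x_{i+1}$ be the normalized answer. This step uses entries with two indices in $D_i$ and one in $D_{i+1}$. None was used earlier, so the noise is independent of the past and has covariance $I/3$.

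As long as $\alpha_i^2$ satisfies the bound in (20), we have $h=\sqrt3\lambda\alpha_i^2\ge R$, and (19) gives

$$\alpha_{i+1}^2\ge\min\{c/R,\ 2\alpha_i^2\}.$$

This preserves (20), because $c/R\ge2Rd/(c\lambda^2)$. Hence $\alpha_R^2\ge c/R$.

Finally, measure $T(x_R,x_R,\cdot)$. It equals $\lambda\alpha_R^2v$ plus a vector of norm at most $C_0\sqrt d=o(\lambda/R)$, so its normalization recovers $v$. The total number of measurements is at most $2d$. ∎
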